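\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\hS}{\hat{\boldsymbol{\Sigma}}}
\newcommand{\wS}{\widetilde{\boldsymbol{\Sigma}}_n}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\onf}{1,\mathrm{off}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textbf{An Entrywise Proof of the Convergence Rate for Robust and
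Well-conditioned Sparse Covariance Estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectral constraint couples the entries of a sparse covariance estimator,
and the error of such an estimator is usually analyzed through matrix norm
inequalities or optimality conditions. We show that neither is needed. For
the condition number constrained estimator of Wang and Ma, we obtain the
Frobenius rate $\sqrt{(s+p)\log p/n}$ by completing one scalar square and
adding over the entries. The proof takes one paragraph, uses no auxiliary
result, and keeps the original tuning parameter and probability bound. Here
$s$ counts nonzero entries, as it does in the original proof. The original
statement describes $s$ as a bound on absolute row sums instead. We show that
the rate is false under that reading, and derive the correct one by the same
argument.
\end{abstract}

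\section{Introduction}

When the dimension $p$ is large relative to the sample size $n$, a sparse
covariance matrix can be estimated by thresholding the sample covariance
matrix \citep{BL08,RLZ09}. For heavy-tailed data one thresholds a robust pilot
estimator instead \citep{ABFL18}. These procedures are easy to analyze, since
each output entry is an explicit function of the pilot. Their output, however,
may be indefinite or nearly singular.

A remedy is to write soft thresholding as penalized least squares and to
restrict the spectrum of the solution. \citet{XMZ12} and \citet{LWZ14} bound
the eigenvalues. \citet{WM25} bound the condition number and use a robust
pilot, which gives their Robust and Well-conditioned Sparse (RWS) estimator.
Their main statistical result, Theorem~2.2 of that paper, bounds its Frobenius
error by a multiple of $\sqrt{(s+p)\log p/n}$.

This paper gives a simpler proof of that theorem. The constraint destroys the
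entrywise formula for the estimator, but the objective remains a sum over the
entries, and it is enough to bound each summand. The rate is due to the
authors cited above; our contribution is the shorter route to it, which is
given in full in Appendix~\ref{AppA}. We also correct the wording of the
sparsity assumption.

We close this section with notation. For $\bA=[a_{ij}]\in\mathbb{R}^{p\times p}$,
put $\|\bA\|_F^2=\sum_{i,j}a_{ij}^2$ and $\|\bA\|_{\onf}=\sum_{i\ne j}|a_{ij}|$.
Sums and counts run over ordered pairs $(i,j)$. The extreme eigenvalues of a
symmetric matrix are $\gamma_{\max}(\bA)$ and $\gamma_{\min}(\bA)$, and their
ratio is $\Cond(\bA)$ when $\bA$ is positive definite. We write
$\mathcal{P}_+$ for the positive semidefinite cone and $\mathrm{I}(\cdot)$ for
an indicator, and we set $\sign(0)=0$.

\section{The error of the RWS estimator}

This section recalls the estimator and the available proofs, states the
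theorem, and records three by-products of our argument.

\subsection{Related works and motivation}
\label{sec:related}

Let $\bS^*=[\sigma^*_{ij}]$ be the true covariance matrix and
$\wS=[\tilde\sigma_{ij}]$ a pilot estimator. Given $\lambda>0$ and
$\kappa_n\ge1$, the RWS estimator $\hS=[\hat\sigma_{ij}]$ is
\begin{equation}\label{eq.rws}
  \hS=\argmin_{\bS\in\cK}F(\bS),\qquad
  F(\bS)=\frac12\|\bS-\wS\|_F^2+\lambda\|\bS\|_{\onf},
\end{equation}
where
$\cK=\{\bS\in\mathcal{P}_+:\gamma_{\max}(\bS)\le\kappa_n\gamma_{\min}(\bS)\}$.
This set consists of the positive definite matrices with
$\Cond(\bS)\le\kappa_n$ and the zero matrix, which \citet[Proposition~1]{WM25}
also admit. It is closed and $F$ is continuous and coercive, so the minimum is
attained.

We know of three earlier arguments that bound the error of such a constrained
estimator.
\begin{enumerate}
\item \emph{Localization.} \citet[Theorem~2]{XMZ12} obtain the bound
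$5\lambda\sqrt{s+p}$ under a positive definiteness constraint. In the manner
of \citet{RBLZ08}, they use norm inequalities to show that $F$ exceeds
$F(\bS^*)$ on a sphere around $\bS^*$, and then use convexity to place the
minimizer inside it.

\item \emph{Decomposability.} \citet{WM25} follow the scheme of
\citet{NRWY12}. Starting from $F(\hS)\le F(\bS^*)$, they project the error
onto the support of $\bS^*$ and its complement, decompose the penalty, and
bound the noise term by $\ell_1$--$\ell_\infty$ duality. They then pass from
$\ell_1$ norms to the Frobenius norm by Cauchy--Schwarz and cancel a factor
of the error.

\item \emph{Optimality conditions.} For any convex penalty and closed convex
constraint, \citet[Lemma~4.2 of the arXiv version]{OH16} bound the error by
the distance from the noise to the sum of the scaled subdifferential and the
normal cone at the truth. Their proof combines the first-order condition,
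monotonicity of subgradients and of normal cones, and Cauchy--Schwarz. For
\eqref{eq.rws}, checking that $\cK$ is convex and choosing a suitable
subgradient gives $\lambda\sqrt{4s+p}$.
\end{enumerate}

Without a constraint there is an easier, classical method: bound the error of
each thresholded entry and add up. See \citet{DJ94} and, for covariance
matrices, \citet[Theorem~2]{BTT19}. It does not apply directly to
\eqref{eq.rws}, because $\hat\sigma_{ij}$ need not minimize its own term of
$F$. We therefore use a scalar inequality that holds whatever the value of
$\hat\sigma_{ij}$ may be. Two ideas are taken from the first two arguments,
and are standard for the lasso: the comparison of $F(\hS)$ with $F(\bS^*)$,
and the fact that the penalty dominates the noise at a true zero.

\subsection{The convergence rate}

We assume that the pilot is accurate entrywise and that the truth is sparse
and feasible.

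\begin{condition}\label{Cond1}
For a constant $C_0>0$ and a deterministic sequence $\epsilon_{n,p}\to0$,
\[
 \Pr\left(\max_{i,j}|\tilde\sigma_{ij}-\sigma^*_{ij}|
 \le C_0\sqrt{\frac{\log p}{n}}\right)\ge1-\epsilon_{n,p}.
\]
\end{condition}

\begin{condition}\label{Cond2}
The matrix $\bS^*$ lies in $\cK$ and has at most $s$ nonzero off-diagonal
entries.
\end{condition}

\begin{remark}\label{Rem1}
Condition~\ref{Cond1} is that of \citet{WM25}. Their Condition~2 is printed
with the inequality
\begin{equation}\label{eq.row}
  \max_i\sum_{j=1}^p|\sigma^*_{ij}|\le s,
\end{equation}
but their proof takes $s$ to bound the number of nonzero entries of $\bS^*$.
Condition~\ref{Cond2} covers the latter meaning and agrees with the use of $s$
in \citet{XMZ12}. Under \eqref{eq.row} the claimed rate is false
(Example~\ref{Ex1}), and Proposition~\ref{Prop1} gives the bound that holds
in its place.
\end{remark}

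\begin{theorem}\label{Thm1}
Under Conditions~\ref{Cond1} and~\ref{Cond2}, the estimator \eqref{eq.rws}
with $\lambda=C_0\sqrt{\log p/n}$ obeys
\[
 \Pr\left(\|\hS-\bS^*\|_F\le4C_0\sqrt{\frac{(s+p)\log p}{n}}\right)
 \ge1-\epsilon_{n,p}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{AppA}.
\end{proof}

Theorem~\ref{Thm1} is Theorem~2.2 of \citet{WM25} with their unspecified
constant $C_2$ equal to $4C_0$. The reason it holds is as follows. Moving an
entry a distance $d$ from its true value changes $F$ by at least
$d^2/4-4\lambda^2$, and at an off-diagonal zero the term $4\lambda^2$ can be
dropped. The changes leading from $\bS^*$ to $\hS$ have a nonpositive total,
so the squared errors add up to at most $16\lambda^2(s+p)$.

The term that is linear in the error is thus removed before any sum is taken.
No $\ell_1$ norm of the error ever arises, so there is nothing to decompose,
to bound by duality, or to compare with the Frobenius norm. The factor $s+p$
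is a count of summands. Convexity, subgradients and normal cones are not used
either.

\subsection{Extensions}

The following statements are not needed for Theorem~\ref{Thm1}. Each holds,
for any $\lambda>0$, on the event
$\cA=\{\max_{i,j}|\tilde\sigma_{ij}-\sigma^*_{ij}|\le\lambda\}$.
The first dispenses with exact zeros. Bounds of this type for unconstrained
thresholding appear in \citet{BL08} and \citet{RT12}.

\begin{proposition}\label{Prop1}
If $\bS^*\in\cK$, then on $\cA$
\[
 \|\hS-\bS^*\|_F^2\le16\lambda^2p
   +8\lambda\sum_{i\ne j}\min\{|\sigma^*_{ij}|,2\lambda\}.
\]
Under \eqref{eq.row}, the right side is at most $16\lambda^2p+8\lambda sp$.
\end{proposition}

The second shows that adding convexity to the entrywise argument recovers the
constant that follows from \citet{OH16}, still without optimality conditions.

\begin{proposition}\label{Prop2}
Under Condition~\ref{Cond2}, $\|\hS-\bS^*\|_F\le\lambda\sqrt{4s+p}$ on $\cA$.
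\end{proposition}

The third concerns nonconvex penalties, a variant that \citet{WM25} suggest.
Let $P:\mathbb{R}\to\mathbb{R}$ be $\lambda$-Lipschitz, with $P(0)=0$ and
$P(t)\ge\lambda|t|-\rho t^2/2$ for some $\rho\in[0,1)$. Assumptions of this
kind come from \citet{LW15}. They hold for SCAD \citep{FL01} with parameter
$a>2$ and $\rho=1/(a-1)$, and for MCP \citep{Z10} with parameter $b>1$ and
$\rho=1/b$. Put $F_P(\bS)=\frac12\|\bS-\wS\|_F^2+\sum_{i\ne j}P(\sigma_{ij})$.

\begin{proposition}\label{Prop3}
Let $\bS^*$ have at most $s$ nonzero off-diagonal entries, and let
$\delta\ge0$. On $\cA$, every matrix $\bS$ with
$F_P(\bS)\le F_P(\bS^*)+\delta$ satisfies
\[
 \min\left\{\frac14,\frac{1-\rho}{2}\right\}\|\bS-\bS^*\|_F^2
 \le4\lambda^2(s+p)+\delta.
\]
\end{proposition}

This covers exact and approximate global minimizers over any set containing
$\bS^*$, convex or not. The three propositions are proved in
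Appendix~\ref{AppB}.

\section{Examples}

We give two examples that can be worked out by hand. The first justifies
Remark~\ref{Rem1}, and the second attains the bound of
Proposition~\ref{Prop2}.

\begin{example}\label{Ex1}
Let $n=p$ tend to infinity through powers of two, and take $\kappa_n\ge4$ and
$\lambda=C_0\sqrt{\log p/n}$. Let $m$ be the largest power of two with
$m\lambda\le2$. Then $m\to\infty$, and for large $n$ we have $\lambda\le1$ and
$m$ divides $p$. Let $\bS^*$ be block diagonal with $m\times m$ blocks, each
having unit diagonal and all other entries equal to $\lambda/2$. Its
eigenvalues are $1-\lambda/2\ge1/2$ and $1+(m-1)\lambda/2\le2$, and the latter
is also its row sum. Hence $\bS^*\in\cK$, and \eqref{eq.row} holds with $s=2$.

Take any pilot whose largest entrywise error is at most $\lambda/2$ with
probability tending to one. It satisfies Condition~\ref{Cond1}. By Bernstein's
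inequality and a union bound, the sample covariance matrix of Gaussian data
is such a pilot once $C_0$ exceeds an absolute constant. On that event
$|\tilde\sigma_{ij}|\le\lambda$ for all $i\ne j$.

Let $\bD$ be the diagonal part of $\hS$. Diagonal entries lie between the
extreme eigenvalues, so $\bD\in\cK$ and
\[
 0\ge F(\hS)-F(\bD)
 =\sum_{i\ne j}\left(\tfrac12\hat\sigma_{ij}^2
   -\tilde\sigma_{ij}\hat\sigma_{ij}+\lambda|\hat\sigma_{ij}|\right)
 \ge\tfrac12\sum_{i\ne j}\hat\sigma_{ij}^2 .
\]
Thus $\hS$ is diagonal, and $\|\hS-\bS^*\|_F^2\ge p(m-1)\lambda^2/4$. The
ratio of this quantity to $(s+p)\lambda^2$ diverges, so no constant makes
Theorem~\ref{Thm1} true with $s$ defined by \eqref{eq.row}. Since
$m\lambda>1$, the lower bound has order $p\lambda$, which matches
Proposition~\ref{Prop1}.
\end{example}

\begin{example}\label{Ex2}
Fix a positive definite $\bS^*$ with $\Cond(\bS^*)<\kappa_n$ and exactly $s$
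nonzero off-diagonal entries. Let
$\tilde\sigma_{ij}=\sigma^*_{ij}-\lambda\sign(\sigma^*_{ij})$, so that $\cA$
holds. The unconstrained minimizer of $F$ soft-thresholds the off-diagonal
entries. For small $\lambda$ its entries are $\sigma^*_{ii}-\lambda$ on the
diagonal and $\sigma^*_{ij}-2\lambda\sign(\sigma^*_{ij})$ elsewhere, and it
lies in $\cK$ by continuity. It is then equal to $\hS$, and
$\|\hS-\bS^*\|_F=\lambda\sqrt{4s+p}$.
\end{example}

\section{Concluding remark}

The Frobenius rate of the RWS estimator reduces to an inequality between real
numbers. The condition number constraint enters only through the feasibility
of $\bS^*$, and the pilot only through its largest entrywise error. Like the
original theorem, ours is an upper bound; for minimax lower bounds see
\citet{RT12}. The argument relies on the loss being a sum over entries, so
sharp rates in the spectral norm would require a different idea.

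\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{Thm1}}\label{AppA}

\begin{proof}
Put $d_{ij}=\hat\sigma_{ij}-\sigma^*_{ij}$ and
$e_{ij}=\tilde\sigma_{ij}-\sigma^*_{ij}$. With probability at least
$1-\epsilon_{n,p}$, all $|e_{ij}|\le\lambda$; we work on this event. The
contribution of entry $(i,j)$ to $F(\hS)-F(\bS^*)$ is
\begin{equation}\label{A.1}
 c_{ij}=\tfrac12d_{ij}^2-e_{ij}d_{ij}
 +\lambda\left(|\hat\sigma_{ij}|-|\sigma^*_{ij}|\right)\mathrm{I}(i\ne j).
\end{equation}
Each of the last two terms is at least $-\lambda|d_{ij}|$, and
$(\frac12|d_{ij}|-2\lambda)^2\ge0$, so
\begin{equation}\label{A.2}
 c_{ij}\ge\tfrac12d_{ij}^2-2\lambda|d_{ij}|\ge\tfrac14d_{ij}^2-4\lambda^2.
\end{equation}
If $i\ne j$ and $\sigma^*_{ij}=0$, the last term of \eqref{A.1} equals
$+\lambda|d_{ij}|$, so $c_{ij}\ge\frac12d_{ij}^2$. There are at most $s+p$
other entries. As $\bS^*$ is feasible,
\[
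 0\ge F(\hS)-F(\bS^*)=\sum_{i,j}c_{ij}
 \ge\tfrac14\|\hS-\bS^*\|_F^2-4\lambda^2(s+p),
\]
that is, $\|\hS-\bS^*\|_F\le4\lambda\sqrt{s+p}$.
\end{proof}

\section{Proofs of Propositions~\ref{Prop1}--\ref{Prop3}}\label{AppB}

We keep the notation of Appendix~\ref{AppA} and work on $\cA$.

\begin{proof}[Proof of Proposition~\ref{Prop1}]
For $i\ne j$, regrouping \eqref{A.1} gives
\[
 c_{ij}=\tfrac12d_{ij}^2
 +\left(\lambda|\hat\sigma_{ij}|-e_{ij}\hat\sigma_{ij}\right)
 -\left(\lambda|\sigma^*_{ij}|-e_{ij}\sigma^*_{ij}\right)
 \ge\tfrac12d_{ij}^2-2\lambda|\sigma^*_{ij}|.
\]
Together with \eqref{A.2}, this yields
$c_{ij}\ge\frac14d_{ij}^2-2\lambda\min\{|\sigma^*_{ij}|,2\lambda\}$. Use
\eqref{A.2} on the diagonal and insert these bounds in $\sum c_{ij}\le0$. The
last claim holds because \eqref{eq.row} implies
$\sum_{i\ne j}|\sigma^*_{ij}|\le sp$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop2}]
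The set $\cK$ is convex, since $\gamma_{\max}$ is convex and $\gamma_{\min}$
is concave. For $0<t<1$, expanding the square and using convexity of the
penalty gives
\[
 F(\hS)\le F\big(t\hS+(1-t)\bS^*\big)
 \le tF(\hS)+(1-t)F(\bS^*)-\tfrac12t(1-t)\|\hS-\bS^*\|_F^2 .
\]
Rearranging, dividing by $1-t$ and letting $t\to1$, we get
$\frac12\|\hS-\bS^*\|_F^2\le-\sum c_{ij}$. At an off-diagonal zero of $\bS^*$
we have $c_{ij}\ge0$. At the other off-diagonal entries
$c_{ij}\ge\frac12d_{ij}^2-2\lambda|d_{ij}|\ge-2\lambda^2$, and on the diagonal
$c_{ii}\ge\frac12d_{ii}^2-\lambda|d_{ii}|\ge-\lambda^2/2$. Hence
$-\sum c_{ij}\le\frac12\lambda^2(4s+p)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop3}]
Now let $d_{ij}=\sigma_{ij}-\sigma^*_{ij}$, and replace the last term of
\eqref{A.1} by $(P(\sigma_{ij})-P(\sigma^*_{ij}))\mathrm{I}(i\ne j)$. Then
$\sum c_{ij}=F_P(\bS)-F_P(\bS^*)\le\delta$. The Lipschitz property preserves
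\eqref{A.2}. At an off-diagonal zero of $\bS^*$,
\[
 c_{ij}=\tfrac12d_{ij}^2-e_{ij}d_{ij}+P(d_{ij})\ge\tfrac12(1-\rho)d_{ij}^2 .
\]
Summing over the entries proves the claim.
\end{proof}

\end{document}
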